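# A Damping Law for Min-Sum on Linearly Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Min-Sum algorithm for electric flows still makes sense when the incidence matrix of a graph is replaced by an arbitrary real matrix $A$, but it can then diverge. This paper identifies the damping that restores convergence. Each nonzero entry of $A$ has a *share* $\theta\in(0,1)$, which the algorithm computes from its own messages. The two messages on that entry should move toward their updated values by a fraction proportional to $1-2\theta$.

Suppose that every nonempty set of exact constraints involves more variables than it has members, and that all shares are below $1/2$. We prove that Min-Sum with this damping, parallel updates and an explicit step size converges geometrically to the solution. Both hypotheses can be met for every matrix by repeating columns. Larger shares can also be handled on the original matrix, by coupling the two messages on each entry concerned. The law is forced: every other positive damping law that is continuous at zero diverges on some instance, for all step sizes.

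With the curvatures of the messages at their limit, the number of iterations is linear in a condition number, up to a logarithm. A variant with quadratic messages of fixed curvature converges for arbitrary separable closed convex costs, under the same condition on the constraints, whenever a primal-dual solution exists.

## 1. Introduction

<u>Flow problems beyond graphs.</u> An electric flow minimizes $\frac12x^TRx$ subject to $Ax=b$, where $R$ is diagonal and $A$ is an incidence matrix. Its voltages solve a linear system in $AR^{-1}A^T$. For other matrices $A$, the same pair of problems covers Hodge Laplacian systems, truss equilibria and weighted least-norm problems. With penalized constraints it also covers ridge regression and Gaussian linear models.

Rebeschini and Tatikonda (2019) analyzed Min-Sum for graphs. They expressed its error through random walks on the computation tree, which allowed them to avoid contraction arguments. They also pointed out two larger gaps: there is no general theory of Min-Sum under constraints, and little is known about Min-Sum on the quadratic models behind Approximate Message Passing (AMP). Both gaps lead to the flow problem with a general matrix. There the random walks are unavailable, and the algorithm can diverge once columns have three nonzero entries (Example 8).

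<u>Previous literature.</u> The classical sufficient conditions for convergence are diagonal dominance, walk-summability and scaled diagonal dominance (Weiss and Freeman, 2001; Malioutov et al., 2006; Moallemi and Van Roy, 2010). Gamarnik et al. (2012) treat network constraints with piecewise linear costs and a unique optimum. For Gaussian linear models the variances converge. The means are known to converge for large random matrices, for graphs with a single loop, and under a spectral condition on the iteration itself (Montanari et al., 2005; Du et al., 2018). Watanabe (2026) studies the fixed points of the variance equations in pairwise models.

Results for unrestricted matrices change the algorithm in other ways. Johnson et al. (2009) add an outer loop. Ruozzi and Tatikonda (2013) reweight the messages; they prove convergence of the variances and observe convergence of the means numerically. Closest to this paper is the work of Rangan et al. (2019). They show that generalized AMP, which replaces the messages on edges by quantities on nodes, converges on Gaussian models under enough uniform damping. For smooth strictly convex costs they prove local stability. We know of no corresponding theorem for Min-Sum itself.

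<u>Results.</u> Throughout, messages are updated in parallel and the exact constraints satisfy a counting condition, (H) below. The share of a message is the fraction that it contributes to the curvature of the belief that receives it.

1. If all shares are below $1/2$, damping by the factor $\gamma(1-2\theta)$ makes Min-Sum converge geometrically for $\gamma\le1/(d+1)$. Here $d$ is the largest number of nonzero entries in a row or column. Repeating columns brings every matrix into this case (Corollary 5).
2. Coupling the two messages on each entry of large share gives convergence with no restriction on the shares (Theorem 4).
3. Up to scale, $1-2\theta$ is the only positive function of the share, continuous at zero, that always works. In particular uniform damping can fail however strong it is, and the threshold $1/2$ is exact for such laws (Theorem 6).
4. With curvatures at their limit, the iteration count depends only on the accuracy and on two spectral quantities of a rescaled problem (Theorem 7).
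5. A variant with quadratic messages of fixed curvature converges globally for all separable closed convex costs that admit a primal-dual solution (Theorem 9).

These results concern the behavior of Min-Sum. They do not improve on the running time of the best linear solvers.

<u>Novelty in the analysis.</u> Two ideas take the place of the computation tree.

1. <u>Beyond random walks.</u> We combine the two messages on an entry into one complex number. In these coordinates the algorithm has a Lyapunov function whose decrease does not depend on the signs in $A$.
2. <u>Beyond uniform damping.</u> The cross terms of this function cancel for a one-parameter family of complex damping factors. When $\theta<1/2$, one member of the family is real, and it equals $1-2\theta$.

<u>Structure of the paper.</u> Section 2 states the problems and Section 3 the algorithm. Section 4 presents the results, which are proved in Section 5. Appendix A contains two technical proofs.

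**Remark 1 (Notation).** Rows are indexed by $v\in V$ and columns by $e\in E$. A *link* is a pair $\ell=(v,e)$ with $A_{ve}\ne0$. We write $\partial v$, $\partial e$ and $\partial U$ for neighborhoods in the bipartite graph of links, and $d$ for its maximum degree. The Euclidean norm is $|\cdot|$. Complex vectors carry the real inner product $\langle p,q\rangle=\operatorname{Re}\sum_\ell\bar p_\ell q_\ell$, and products of vectors indexed by links are taken entrywise.

## 2. Flow and Voltage Problems

Let $A\in\mathbb R^{V\times E}$ have no zero row or column. Let $R$ and $S$ be diagonal, with entries $R_e>0$ and $S_v\ge0$. The *flow problem* is

$$\text{minimize }\ \tfrac12x^TRx+\tfrac12\nu^TS\nu\qquad\text{subject to }\ Ax+S\nu=b. \tag{1}$$

A row with $S_v=0$ is an exact constraint, and we call it *hard*. Any other row amounts to the penalty $((Ax)_v-b_v)^2/(2S_v)$. The optimality conditions are

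$$Rx=A^T\nu,\qquad Ax+S\nu=b. \tag{2}$$

Eliminating $x$ gives the *voltage problem* $L\nu=b$, where $L=AR^{-1}A^T+S$. We assume that $b$ is in the range of $L$. Then (2) has solutions, and all of them have the same flow $x^\star$.

Our standing assumption is

**(H)** Every nonempty set $U$ of hard rows satisfies $|\partial U|>|U|$.

It is vacuous when there are no hard rows. It holds for the incidence matrix of any connected graph that has no leaves and is not a cycle. It also holds when the hard rows are linearly independent and do not fix the value of any variable.

**Remark 2 (Repeating columns).** Replace each column $e$ by $k$ identical columns of resistance $kR_e$. This leaves $L$ unchanged, and each copy carries the flow $x^\star_e/k$. Since $|\partial U|\ge|U|/d$ in the original matrix, the new problem satisfies (H) whenever $k>d$. If the hard rows are independent, $k\ge2$ suffices. The operation is analogous to the reweighting of Ruozzi and Tatikonda (2013).

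## 3. Min-Sum Algorithm

### 3.1 Quadratic Messages

Up to constants, write the messages on a link as

$$\mu_{e\to v}(z)=\tfrac12R_{e\to v}(z-u_{e\to v})^2,\qquad \mu_{v\to e}(z)=\frac{A_{ve}^2}{2S_{v\to e}}z^2-A_{ve}w_{v\to e}z .$$

A column adds its cost to the messages from its other rows. A row minimizes over its other columns. The resulting updates of the *curvatures* are

$$S_{v\to e}=S_v+\sum_{e'\in\partial v\setminus e}\frac{A_{ve'}^2}{R_{e'\to v}},\qquad R_{e\to v}=R_e+\sum_{v'\in\partial e\setminus v}\frac{A_{v'e}^2}{S_{v'\to e}}. \tag{3}$$

The updates of the *means* are

$$u^{\rm new}_{e\to v}=\frac{\sum_{v'\in\partial e\setminus v}A_{v'e}w_{v'\to e}}{R_{e\to v}},\qquad w^{\rm new}_{v\to e}=\frac{b_v-\sum_{e'\in\partial v\setminus e}A_{ve'}u_{e'\to v}}{S_{v\to e}}. \tag{4}$$

Let $\hat S_v$ and $\hat R_e$ be the right sides of (3) with no neighbor omitted. The estimates are

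$$\hat x_e=\frac{\sum_{v}A_{ve}w_{v\to e}}{\hat R_e},\qquad \hat\nu_v=\frac{b_v-\sum_eA_{ve}u_{e\to v}}{\hat S_v}. \tag{5}$$

For an incidence matrix with $S=0$, composing the row and column updates gives the flow algorithm of Rebeschini and Tatikonda.

### 3.2 Shares

The *share* of the link $(v,e)$ is

$$\theta_{ve}=\frac{A_{ve}^2}{A_{ve}^2+R_{e\to v}S_{v\to e}}.$$

At a positive solution of (3), it equals both $A_{ve}^2/(S_{v\to e}\hat R_e)$ and $A_{ve}^2/(R_{e\to v}\hat S_v)$. Consequently

$$R_{e\to v}=(1-\theta_{ve})\hat R_e,\qquad S_{v\to e}=(1-\theta_{ve})\hat S_v,\qquad A_{ve}^2=\theta_{ve}(1-\theta_{ve})\hat R_e\hat S_v, \tag{6}$$

and

$$\frac{R_e}{\hat R_e}+\sum_{v\in\partial e}\theta_{ve}=1,\qquad \frac{S_v}{\hat S_v}+\sum_{e\in\partial v}\theta_{ve}=1. \tag{7}$$

**Proposition 3.** *Under (H), the system (3) has a unique positive solution. Iterating (3) from $R^0_{e\to v}=R_e$ converges to it geometrically.*

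The proof is in Appendix A. From now on, curvatures and shares without a time index refer to this solution. They do not depend on $b$.

### 3.3 Damping

*Plain damping* with factors $\alpha_\ell$ updates all links simultaneously by

$$(u,w)\leftarrow(1-\alpha_\ell)(u,w)+\alpha_\ell\,(u^{\rm new},w^{\rm new}). \tag{8}$$

The curvatures are not damped. At their limit, (8) is the usual convex combination of the old and new message functions. Our choice is $\alpha_\ell=\gamma(1-2\theta_\ell)$. The following algorithm extends it to links on which $1-2\theta$ is small or negative.

> **Algorithm 1: Damped Min-Sum**
>
> **Input:** a step size $\gamma>0$, a floor $\kappa_0\in(0,1/3]$, arbitrary means $u^0,w^0$, and $R^0_{e\to v}=R_e$.
>
> **For** $t=0,1,2,\dots$, on every link $(v,e)$:
>
> 1. By (3), compute $S^t$ from $R^t$, and then $R^{t+1}$ from $S^t$. Let $\theta^t$ be the share given by $(R^t,S^t)$.
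> 2. Set $\kappa=\max\{1-2\theta^t,\kappa_0\}$, $\ c=\kappa+2\theta^t$, and $\ \alpha=\gamma\kappa(1-\theta^t)/(\kappa c+\theta^t)$.
> 3. Evaluate (4) at time $t$. Put $\delta u=u^{\rm new}-u^t$ and $\delta w=w^{\rm new}-w^t$.
> 4. Set
> $$u^{t+1}=u^t+\alpha\Big(c\,\delta u-(c-1)\frac{A_{ve}\,\delta w}{R^t_{e\to v}}\Big),\qquad w^{t+1}=w^t+\alpha\Big(c\,\delta w+(c-1)\frac{A_{ve}\,\delta u}{S^t_{v\to e}}\Big).$$
>
> **Output:** the estimates $\hat x^t,\hat\nu^t$ given by (5).

If $\theta^t\le(1-\kappa_0)/2$, then $c=1$, and step 4 is plain damping with factor $\gamma(1-2\theta^t)$. On the other links the two messages are coupled. By (7), in the limit there are at most two such links at any row or column. An iteration takes time proportional to the number of links.

We call an algorithm *stationary* if its curvatures start at the solution of (3).

## 4. Results

### 4.1 Convergence

**Theorem 4 (Convergence).** *Assume (H) and let $0<\gamma\le1/(d+1)$. From any initial means, the estimates $\hat x^t$ of Algorithm 1 converge geometrically to $x^\star$, and the estimates $\hat\nu^t$ converge geometrically to a solution of $L\nu=b$.*

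**Corollary 5 (Plain damping).** *Assume (H) and let $0<\gamma\le1/(d+1)$. If all shares are below $1/2$, the conclusion of Theorem 4 holds for plain damping with factors $\gamma\max\{1-2\theta^t_\ell,0\}$.*

*For any matrix, (H) and the condition on the shares hold after each column is repeated $k\ge\max\{3,d+1\}$ times. If the hard rows are independent, $k=3$ suffices. The bound on $\gamma$ then refers to the degree of the enlarged matrix.*

### 4.2 Necessity of the Damping Law

**Theorem 6 (No other law works).** *Let $\theta_*\in(0,1)$, and let $\phi:[0,\theta_*]\to(0,\infty)$ be continuous at $0$. Suppose that*

$$\phi(\theta_*)\ne\phi(0)(1-2\theta_*).$$

*Then there is a problem (1), with no hard rows and with largest share $\theta_*$, that has the following property. For every $\gamma>0$, stationary Min-Sum with plain damping factors $\gamma\phi(\theta_\ell)$, started from zero means, produces an unbounded sequence $\hat x^t$.*

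The hypothesis holds for every constant $\phi$, and it holds automatically when $\theta_*\ge1/2$. Together with Corollary 5, this determines which such laws converge on all problems with shares up to a given level. The theorem does not exclude factors tuned to a particular instance.

### 4.3 Number of Iterations

Rescale the problem by its curvatures:

$$\tilde A=\hat S^{-1/2}A\hat R^{-1/2},\qquad\tilde R=R\hat R^{-1},\qquad\tilde S=S\hat S^{-1}.$$

A similar normalization appears in Rangan et al. (2019). Let $\Lambda=\|\tilde A\|^2$, and let $\beta$ be the smallest positive eigenvalue of

$$\operatorname{diag}\big(\tilde R+\tilde A^T\tilde A,\ \tilde S+\tilde A\tilde A^T\big).$$

By (6) and (7), every row and column of $\tilde A$ has norm at most one. By Cauchy–Schwarz, $\Lambda$ is therefore at most the largest column degree, and also at most the largest row degree. Put $\|(x,\nu)\|^2=x^T\hat Rx+\nu^T\hat S\nu$.

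**Theorem 7 (Rate).** *Assume (H). Run the stationary Algorithm 1 from zero means, with $0<\gamma\le1/(100(1+\Lambda))$. There is a solution $(x^\star,\nu^\infty)$ of (2) such that, for every solution $(x^\star,\nu^\star)$ and every $t$,*

$$\|(\hat x^t-x^\star,\hat\nu^t-\nu^\infty)\|^2\le3\Big(\Lambda+\frac1{\kappa_0}\Big)\exp\Big(-\frac{\gamma\kappa_0\beta t}{900}\Big)\|(x^\star,\nu^\star)\|^2 .$$

*With $\kappa_0=1/3$ and the largest allowed $\gamma$, relative accuracy $\varepsilon\in(0,1)$ is reached after $O\big(\frac{1+\Lambda}{\beta}\log\frac{3+\Lambda}{\varepsilon}\big)$ iterations.*

**Example 8 (Regular matrices).** Let $R=I$ and $S=0$. Let $A$ have entries in $\{0,\pm1\}$, with $d_V\ge3$ nonzero entries in each row and $d_E<d_V$ in each column. Regular graphs correspond to $d_E=2$, and boundary maps of regular simplicial complexes give larger $d_E$.

Condition (H) holds by counting links. The curvatures are the same on all links, so (7) shows that every share is $1/d_V$. Our law is then uniform damping, which converges for every choice of signs.

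Now take all signs positive and $b=\mathbf 1$. On means that are constant across links, the stationary update (4) has eigenvalues $\pm\mathrm i\sqrt{d_E-1}$. Undamped Min-Sum is therefore unstable for $d_E\ge3$, and a uniform factor must be less than $2/d_E$. Taking $d_V=d_E+1$ shows that the step sizes in Theorems 4 and 7 have the right order.

### 4.4 Convex Costs

Replace $\frac12R_ex_e^2$ in (1) by a closed proper convex function $f_e:\mathbb R\to\mathbb R\cup\{\infty\}$. This covers capacities, $\ell_1$ penalties and linear programs. The optimality conditions become

$$(A^T\nu)_e\in\partial f_e(x_e)\ \text{ for all }e,\qquad Ax+S\nu=b, \tag{9}$$

where $\partial f_e$ is the subdifferential.

Regard the numbers $R_e>0$ as free parameters, and hold the curvatures at the solution of (3). Change the column operations to

$$\hat x_e=\arg\min_z\Big\{f_e(z)+\sum_{v\in\partial e}\mu_{v\to e}(z)\Big\},\qquad u^{\rm new}_{e\to v}=\frac{\hat R_e\hat x_e-A_{ve}w_{v\to e}}{R_{e\to v}}. \tag{10}$$

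This replaces the exact outgoing message by a quadratic of curvature $R_{e\to v}$ that is tangent to it at $\hat x_e$. For $f_e(z)=\frac12R_ez^2$, it agrees with (4) and (5).

**Theorem 9 (Convex costs).** *Assume (H), and suppose that (9) has a solution. Let $h=\min_e\sum_{v\in\partial e}\theta_{ve}$ and $0<\gamma\le h/(d+1)$. From any initial means, the estimates of the stationary Algorithm 1 with the column operations (10) converge to a solution of (9).*

## 5. Proofs

### 5.1 Complex Coordinates

We treat the stationary algorithm for convex costs, which includes the quadratic case. For a link $\ell=(v,e)$ put

$$a_\ell=\tilde A_{ve},\qquad \chi_\ell=\theta_\ell+\mathrm ia_\ell,\qquad m_\ell=\hat S_v^{1/2}w_{v\to e}+\mathrm i\,\hat R_e^{1/2}u_{e\to v}.$$

By (6), $a^2=\theta(1-\theta)$. Hence $|\chi|^2=\theta$ and $|1-\theta+\mathrm ia|^2=1-\theta$.

Collect the estimates in $y\in\mathbb R^{V\sqcup E}$, with $y_v=\hat S_v^{1/2}\hat\nu_v$ and $y_e=\hat R_e^{1/2}\hat x_e$. Define $(Ty)_\ell=y_v+\mathrm iy_e$. The adjoint $T^*$ sums real parts at each row and imaginary parts at each column, so

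$$|T^*p|^2\le d\,|p|^2. \tag{11}$$

Let $D$ be diagonal, with entries $\tilde S_v$ and $\tilde R_e$. Let $G=T^*\mathrm iaT$. This matrix is skew-symmetric, with $(Gy)_v=-\sum_e\tilde A_{ve}y_e$ and $(Gy)_e=\sum_v\tilde A_{ve}y_v$. By (7),

$$T^*\theta T=I-D,\qquad T^*\chi T=I-D+G. \tag{12}$$

Define the convex function

$$F(y)=\sum_ef_e(\hat R_e^{-1/2}y_e)+\sum_v\Big(\tfrac12\tilde S_vy_v^2-\hat S_v^{-1/2}b_vy_v\Big).$$

Conditions (9) read $Gy\in\partial F(y)$. We call such a $y$ a *solution*.

The function $F(y)+\frac12y^T(I-D)y$ is $h$-strongly convex. In the quadratic case its Hessian is $I$, and we then take $h=1$ instead. Its convex conjugate $\Phi$ has a $1/h$-Lipschitz gradient.

Finally, let

$$\xi=(1-\theta+\mathrm ia)m,\qquad \psi=T^*\chi\xi,\qquad \eta=Ty-\xi .$$

One can view $\xi_\ell$ as the link's own estimate of the values at its two ends. Then $\eta_\ell$ measures its disagreement with the estimates of those ends.

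**Lemma 10.** *One iteration is given by*

$$y=\nabla\Phi(\psi),\qquad \xi^+=\xi+\gamma\Omega\eta,\qquad\text{where }\ \Omega=\frac{\kappa}{\kappa+\bar\chi}.$$

*Moreover, $\varphi:=\psi-(I-D)y$ belongs to $\partial F(y)$, and*

$$T^*\chi\eta=Gy-\varphi. \tag{13}$$

**Proof.** We have $\chi(1-\theta+\mathrm ia)=\mathrm ia$, so $\psi=T^*\mathrm iam$. The formula for $\hat\nu$ in (5) and the formula for $\hat x$ in (10) say that $y$ minimizes $F(y)+\frac12y^T(I-D)y-\psi^Ty$. This gives $y=\nabla\Phi(\psi)$ and $\varphi\in\partial F(y)$. Identity (13) follows from (12).

By (6), the undamped update is $m^{\rm new}=(Ty-\mathrm iam)/(1-\theta)$. Thus $m^{\rm new}-m=\eta/(1-\theta)$. Step 4 of the algorithm multiplies this difference by

$$\gamma\kappa\,\frac{(1-\theta)c-\mathrm ia(c-1)}{\kappa c+\theta}=\gamma\kappa\,\frac{1-\theta-\mathrm ia}{\kappa+\theta-\mathrm ia}.$$

To check this equality, multiply the numerator and denominator on the right by $\kappa+\theta+\mathrm ia$. Multiplying the resulting increment of $m$ by $1-\theta+\mathrm ia$ gives the update of $\xi$. ∎

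Since $\chi\bar\chi=\theta$, we have $\chi(\kappa+\bar\chi)=\kappa\chi+\theta$. This is the identity on which the analysis rests:

$$\Big(\chi+\frac\theta\kappa\Big)\Omega=\chi. \tag{14}$$

Put $\pi=(\theta/\kappa)\operatorname{Re}\Omega$. We will use the bounds

$$\theta|\Omega|^2\le\frac\theta\kappa|\Omega|^2\le\pi,\qquad \frac{\theta}{\kappa^2}|\Omega|^2\le2\pi,\qquad\theta\le\frac43\pi. \tag{15}$$

To verify them, let $\lambda=\kappa+\theta$ and $N=|\kappa+\chi|^2=\lambda+\kappa(c-1)$. Then $|\Omega|^2=\kappa^2/N$ and $\pi=\theta\lambda/N$. The first chain follows from $\kappa\le\min\{1,\lambda\}$. The second bound follows from $\lambda\ge\max\{\theta,1-\theta\}\ge1/2$. For the last, note that $0\le c-1\le\lambda$, and that $c>1$ only when $\kappa=\kappa_0\le1/3$. Hence $N\le4\lambda/3$.

**Remark 11.** Letting $\kappa\to\infty$ on every link gives $\Omega=1$. For quadratic costs the estimates then follow the primal-dual gradient iteration of Arrow et al. (1958). The coupling in Algorithm 1 is thus a partial move toward that classical method. The point of (14) is that no such move is needed when $\theta<1/2$.

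### 5.2 The Lyapunov Function

Given a solution $y^\star$, put $\varphi^\star=Gy^\star$ and $\psi^\star=T^*\chi Ty^\star$. By (12), $\nabla\Phi(\psi^\star)=y^\star$. Define

$$\mathcal V=2\big[\Phi(\psi)-\Phi(\psi^\star)-\langle y^\star,\psi-\psi^\star\rangle\big]+\sum_\ell\frac{\theta_\ell}{\kappa_\ell}\,|\xi_\ell-(Ty^\star)_\ell|^2,$$

$$\mathcal D=\langle y-y^\star,\varphi-\varphi^\star\rangle+\sum_\ell\pi_\ell|\eta_\ell|^2 .$$

The first term of $\mathcal V$ is nonnegative because $\Phi$ is convex. The first term of $\mathcal D$ is nonnegative because $\partial F$ is monotone.

**Lemma 12.** *If $\gamma\le h/(d+1)$, then $\mathcal V^+\le\mathcal V-\gamma\mathcal D$.*

**Proof.** We have $\psi^+=\psi+\gamma T^*\chi\Omega\eta$. Since $\nabla\Phi$ is $1/h$-Lipschitz,

$$\mathcal V^+\le\mathcal V+2\gamma I_1+\gamma^2I_2,$$

where

$$I_1=\langle T(y-y^\star),\chi\Omega\eta\rangle+\Big\langle\xi-Ty^\star,\frac\theta\kappa\Omega\eta\Big\rangle,\qquad I_2=\frac1h|T^*\chi\Omega\eta|^2+\sum\frac\theta\kappa|\Omega\eta|^2 .$$

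Substitute $\xi-Ty^\star=T(y-y^\star)-\eta$, and use (14) and then (13):

$$I_1=\langle y-y^\star,T^*\chi\eta\rangle-\sum\pi|\eta|^2=\langle y-y^\star,Gy-\varphi\rangle-\sum\pi|\eta|^2=-\mathcal D. \tag{16}$$

The last equality uses $\langle y-y^\star,G(y-y^\star)\rangle=0$. By (11) and (15),

$$I_2\le(d/h+1)\sum\pi|\eta|^2\le\mathcal D/\gamma .$$

This proves the lemma. ∎

### 5.3 Proofs of the Convergence Results

**Proof of Theorem 9.** By Lemma 12, the sequence $\xi^t$ is bounded and $\sum_t|\eta^t|^2<\infty$. Let $\xi^\infty$ be a limit point. The quantities $y$, $\varphi$ and $\eta$ are continuous functions of $\xi$, so $\eta^\infty=0$. By (13), $Gy^\infty=\varphi^\infty\in\partial F(y^\infty)$. Thus $y^\infty$ is a solution and $\xi^\infty=Ty^\infty$.

Apply Lemma 12 again, now with $y^\star=y^\infty$. The corresponding $\mathcal V$ is nonincreasing and tends to zero along a subsequence, so it tends to zero. Therefore $\xi^t\to\xi^\infty$ and $y^t\to y^\infty$. ∎

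**Proof of Theorem 4.** For quadratic costs the preceding argument applies with $h=1$. The stationary update of the means is therefore an affine map whose iterates converge from every starting point. Its fixed points have $\eta=0$, so their estimates solve (2).

The coefficients of Algorithm 1 are locally Lipschitz functions of the curvatures. By Proposition 3 they converge geometrically to the stationary coefficients. Lemma 13 in Appendix A then shows that the means converge geometrically to a fixed point of the stationary map. The claim follows from (5). ∎

**Proof of Corollary 5.** Take $\kappa_0=\min\{1/3,\min_\ell(1-2\theta_\ell)\}$. The stationary Algorithm 1 is then plain damping. The coefficients of the stated algorithm converge geometrically to its coefficients, so the proof of Theorem 4 applies.

If each column is repeated $k$ times, the copies have equal curvatures at all times. Hence $S^t_{v\to e}\ge(k-1)A_{ve}^2/R^t_{e\to v}$, which gives $\theta^t_{ve}\le1/k$. Condition (H) follows from Remark 2. ∎

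### 5.4 Proof of Theorem 6

We construct a circulant matrix in which one strong diagonal is nearly cancelled, on constant vectors, by many weak ones.

*The instance.* For large $n$, put $\theta_n=(1-\theta_*-1/n)/(n-1)$. Let $A$ be the $n\times n$ circulant whose first row has one entry $a_*=\sqrt{\theta_*(1-\theta_*)}$ and $n-1$ entries $\pm\sqrt{\theta_n(1-\theta_n)}$. The weak entries have order $n^{-1/2}$. For any fixed $\sigma\in\mathbb R$, we can therefore choose their signs so that their sum tends to $\sigma-a_*$.

Take $R=S=I/n$ and $b=\mathbf 1$. Assign $\theta_*$ to the strong links and $\theta_n$ to the weak ones. Direct substitution shows that $R_{e\to v}=S_{v\to e}=1-\theta_{ve}$ solves (3), with $\hat R=\hat S=I$. The assigned numbers are thus the shares, and the largest is $\theta_*$ for large $n$.

*The transfer function.* By cyclic symmetry, $m_\ell^t$ depends only on the diagonal $j$ containing $\ell$, and $Y^t=\hat\nu^t_v+\mathrm i\hat x^t_e$ does not depend on $v$ or $e$. Writing $a_{(j)}$ and $\theta_{(j)}$ for the entry and share on diagonal $j$, the iteration is

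$$Y^t=1+\sum_j\mathrm ia_{(j)}m_j^t,\qquad m_j^{t+1}=m_j^t+\gamma\phi(\theta_{(j)})\Big(\frac{Y^t-\mathrm ia_{(j)}m_j^t}{1-\theta_{(j)}}-m_j^t\Big).$$

Put $\mathcal Y(z)=\sum_{t\ge0}Y^tz^{-t}$ and $z=1+\gamma s$. Since $m^0=0$, we obtain

$$\mathcal Y(z)=\frac{z}{(z-1)H_n(s)},\qquad H_n(s)=1-\sum_j\frac{\mathrm ia_{(j)}}{(1-\theta_{(j)})\big(1+s/\phi(\theta_{(j)})\big)+\mathrm ia_{(j)}} .$$

This elimination of the messages is a simple case of the weighted Ihara formula (Watanabe and Fukumizu, 2009). Note that $H_n$ does not depend on $\gamma$.

*The limit.* Let $r_0=1+s/\phi(0)$ and $r_*=1+s/\phi(\theta_*)$. On the weak diagonals, use

$$\frac{\mathrm ia}{(1-\theta)r+\mathrm ia}=\frac{\mathrm iar+\theta}{(1-\theta)r^2+\theta}.$$

It follows that $H_n$ converges, uniformly near $s=0$, to

$$H(s,\sigma)=1-\frac{\mathrm ia_*}{(1-\theta_*)r_*+\mathrm ia_*}-\frac{\mathrm i(\sigma-a_*)}{r_0}-\frac{1-\theta_*}{r_0^2}.$$

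We have $H(0,\sigma)=-\mathrm i\sigma$ and $\partial_sH(0,0)=p+\mathrm iq$, where

$$p=2(1-\theta_*)\Big(\frac{\theta_*}{\phi(\theta_*)}+\frac1{\phi(0)}\Big)>0,\qquad q=a_*\Big(\frac{1-2\theta_*}{\phi(\theta_*)}-\frac1{\phi(0)}\Big).$$

The hypothesis of the theorem says exactly that $q\neq0$.

*An unstable pole.* Fix a small closed disk centered at $0$ in which $H(\cdot,0)$ has only its simple zero at $0$. For small $\sigma$, the function $H(\cdot,\sigma)$ has exactly one zero in this disk. By the implicit function theorem it is

$$s(\sigma)=\frac{\sigma(q+\mathrm ip)}{p^2+q^2}+O(\sigma^2).$$

Fix a small $\sigma$ with $\sigma q>0$. By Hurwitz's theorem, for large $n$ the function $H_n$ has exactly one zero $s_n$ in the disk, and it satisfies $\operatorname{Re}s_n>0$ and $\operatorname{Im}s_n\ne0$. In particular $\bar s_n$ is not a zero.

The generating function of $\hat x_e^t$ is $\big(\mathcal Y(z)-\overline{\mathcal Y(\bar z)}\big)/(2\mathrm i)$. It therefore has a pole at $1+\gamma s_n$, whose modulus exceeds one for every $\gamma>0$. A bounded sequence cannot have such a pole. ∎

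### 5.5 Proof of Theorem 7

Fix a solution $y^\star$, and put $z=y-y^\star$ and $\zeta=\xi-Ty^\star$. For quadratic costs, $z=\psi-\psi^\star$ and $\varphi-\varphi^\star=Dz$. Hence

$$\mathcal V(z,\zeta)=|z|^2+\sum\frac\theta\kappa|\zeta|^2,\qquad \mathcal D=z^TDz+\sum\pi|\eta|^2,\qquad \eta=Tz-\zeta .$$

By (13) and (14), an iteration adds $\gamma(\dot z,\dot\zeta)$ to $(z,\zeta)$, where

$$\dot\zeta=\Omega\eta,\qquad\dot z=Gz-p_1,\qquad p_1=Dz+T^*\frac\theta\kappa\Omega\eta .$$

Define also

$$p_2=z-T^*\theta\zeta=Dz+T^*\theta\eta,\qquad p_3=T^*\theta\dot\zeta .$$

By (7) and Jensen's inequality at each row and column,

$$|Dz'+T^*\theta\omega|^2\le z'^TDz'+\sum\theta|\omega|^2\qquad\text{for all }z',\omega. \tag{17}$$

Together with (15), this gives $|p_j|^2\le2\mathcal D$ for $j=1,2,3$.

*Step 1: a corrected Lyapunov function.* We add a cross term to $\mathcal V$, following the hypocoercivity method of Dolbeault et al. (2015). Let

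$$B=(I+G^TG)^{-1}G,\qquad\Pi=-BG=G^TG(I+G^TG)^{-1},\qquad P=z^T\Pi z .$$

The matrix $B$ is skew-symmetric, and $\|B\|\le1/2$. The spectral theorem also gives

$$|Bz|^2\le P,\qquad|\Pi z|^2\le P,\qquad|Gz|^2\le(1+\Lambda)P .$$

Put $\mathcal C(z,\zeta)=\langle Bz,T^*\theta\zeta\rangle$ and $\mathcal W=\mathcal V+\mathcal C/10$. By (17), $|\mathcal C|\le\mathcal V/4$ for every pair $(z,\zeta)$. Thus $\frac{39}{40}\mathcal V\le\mathcal W\le\frac{41}{40}\mathcal V$.

The derivative of $\mathcal C$ in the direction $(\dot z,\dot\zeta)$ is

$$\begin{aligned}\langle B(Gz-p_1),z-p_2\rangle+\langle Bz,p_3\rangle&=-P+\langle\Pi z,p_2\rangle+\langle Bz,p_1+p_3\rangle+\langle Bp_1,p_2\rangle\\&\le-P+3\sqrt{2P\mathcal D}+\mathcal D\\&\le-\tfrac12P+10\mathcal D .\end{aligned}$$

By (16), the derivative of $\mathcal V$ is $-2\mathcal D$. Moreover, $\mathcal V(\dot z,\dot\zeta)\le2(1+\Lambda)P+5\mathcal D$. Since $\mathcal W$ is a quadratic form, the bound on $\gamma$ gives

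$$\mathcal W^+\le\mathcal W-\gamma\Big(\mathcal D+\frac P{20}\Big)+\frac{41}{40}\gamma^2\big(2(1+\Lambda)P+5\mathcal D\big)\le\mathcal W-\frac\gamma{40}(\mathcal D+P). \tag{18}$$

*Step 2: coercivity.* The solutions form a translate of

$$Z=\ker D\cap\ker G=\ker(D+G^TG).$$

Choose as reference the solution $y^\infty$ that minimizes $\mathcal V$ at time zero. Then $(z,\zeta)$ is initially orthogonal, in the inner product of $\mathcal V$, to every pair $(z_0,Tz_0)$ with $z_0\in Z$. This orthogonality persists, because

$$\langle z_0,\dot z\rangle+\Big\langle Tz_0,\frac\theta\kappa\dot\zeta\Big\rangle=\langle z_0,Gz-Dz\rangle=0 .$$

Let $z_\perp$ be the Euclidean projection of $z$ onto $Z^\perp$. The orthogonality, (12) and (15) give

$$\mathcal V(z,\zeta)\le\mathcal V(z_\perp,Tz_\perp-\eta)\le\frac3{\kappa_0}\big(|z_\perp|^2+\mathcal D\big).$$

Let $g=(I+G^TG)^{-1}z_\perp$. Then $g\in Z^\perp$ and $|z_\perp-g|^2+|Gg|^2=P$. The number $\beta$ is the smallest positive eigenvalue of $D+G^TG$, so

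$$\beta|g|^2\le g^TDg+|Gg|^2\le2z^TDz+2|z_\perp-g|^2+|Gg|^2\le2(\mathcal D+P).$$

Also $\beta\le1$, since $\tilde R+\tilde A^T\tilde A$ is positive definite with diagonal entries at most one. Hence $|z_\perp|^2\le2|g|^2+2P\le6(\mathcal D+P)/\beta$, and

$$\mathcal V\le\frac{21}{\kappa_0\beta}(\mathcal D+P).$$

With (18), this yields $\mathcal W^+\le(1-\gamma\kappa_0\beta/861)\,\mathcal W$.

*Step 3: the initial value.* For zero means and any reference solution $y^\star$, we have $\zeta^0=-Ty^\star$ and $z^0=-(I-D+G)y^\star$. Therefore

$$\mathcal V^0\le(2+2\Lambda+1/\kappa_0)|y^\star|^2 .$$

The value of $\mathcal V^0$ for the reference $y^\infty$ is no larger. Finally, $|y^t-y^\infty|^2\le\mathcal V^t$ and $\frac{41}{39}(2+2\Lambda+1/\kappa_0)\le3(\Lambda+1/\kappa_0)$. The theorem follows. ∎

## Appendix A. Technical Results

The system (3) has the form of the cavity recursion for matchings; see Bordenave et al. (2013). Without hard rows, convergence of the curvatures is known (Du et al., 2018). The following argument includes hard rows.

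**Proof of Proposition 3.** Let $\mathsf F$ be the map on the vector $(R_{e\to v})$ obtained by composing the two parts of (3). It is well defined, because (H) gives every hard row at least two links. It is increasing in its argument and decreasing in the numbers $S_v$.

*Existence.* Replace every $S_v$ by $S_v+\epsilon$, with $\epsilon>0$. The iterates from $R^0_{e\to v}=R_e$ increase and are bounded, so they converge to a positive solution $(R^\epsilon,S^\epsilon)$. As $\epsilon\downarrow0$, the vector $R^\epsilon$ increases to a possibly infinite limit $R^*$, and $S^\epsilon$ decreases to a limit $S^*\ge0$.

Let $U$ be the set of rows $v$ with $S^*_{v\to e}=0$ for some $e$. All rows in $U$ are hard. We claim that each $e\in\partial U$ has $S^*_{v'\to e}=0$ for some $v'\in U$.

Take $v\in U\cap\partial e$, and $e'$ with $S^*_{v\to e'}=0$. If $e'=e$, the claim holds. Otherwise (3) forces $R^*_{e\to v}=\infty$. This in turn forces $S^*_{v'\to e}=0$ for some $v'\ne v$, and $v'\in U$ by definition.

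It follows that $\hat R_e^\epsilon\to\infty$ for each $e\in\partial U$. The contributions to $\hat R^\epsilon_e$ from $R_e$ and from rows outside $U$ stay bounded. Hence

$$\sum_{v\in U\cap\partial e}\theta^\epsilon_{ve}\to1 .$$

Summing over $e\in\partial U$ and using the row identity in (7) gives $|\partial U|\le|U|$. By (H), $U$ is empty. So $(R^*,S^*)$ is a finite positive solution of (3).

*Convergence and uniqueness.* Let $R^*$ be any positive fixed point of $\mathsf F$, and put $\rho=\min_{(v,e)} R_e/R^*_{e\to v}\in(0,1]$. For $0<\tau\le1$,

$$\mathsf F(\tau R^*)_{e\to v}\ge R_e+\tau(R^*_{e\to v}-R_e)\ge\big(\tau+(1-\tau)\rho\big)R^*_{e\to v}.$$

Since $\rho R^*\le R^0\le R^*$, induction gives

$$\big(1-(1-\rho)^{t+1}\big)R^*\le R^t\le R^* .$$

This proves both claims. ∎

**Lemma 13.** *Suppose that the iterates of the affine map $z\mapsto Mz+k$ converge from every starting point, and that $(M_t,k_t)\to(M,k)$ geometrically. Then every sequence with $z^{t+1}=M_tz^t+k_t$ converges geometrically to a fixed point of $z\mapsto Mz+k$.*

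**Proof.** The powers $M^t$ converge to a matrix $M_\infty$ with $MM_\infty=M_\infty$. By the Jordan form, they do so geometrically. Translate a fixed point to the origin. Then

$$z^{t+1}=Mz^t+\epsilon_t,\qquad|\epsilon_t|\le Cq^t(1+|z^t|),$$

for some $C$ and some $q<1$.

The matrix $M$ is nonexpansive in the norm $\sup_{j\ge0}|M^jz|$. In that norm, one plus the size of $z^t$ grows by a factor of at most $1+C'q^t$ at step $t$. So $z^t$ is bounded, and $\epsilon_t$ decays geometrically. Therefore

$$z^t=M^tz^0+\sum_{s<t}M^{t-1-s}\epsilon_s$$

converges geometrically to $M_\infty(z^0+\sum_s\epsilon_s)$, which is fixed by $M$. ∎

## References

K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming.* Stanford University Press, 1958.

C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. *Probability Theory and Related Fields*, 157, 2013.

J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Transactions of the American Mathematical Society*, 367, 2015.

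J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura. Convergence analysis of distributed inference with vector-valued Gaussian belief propagation. *Journal of Machine Learning Research*, 18, 2018.

D. Gamarnik, D. Shah, and Y. Wei. Belief propagation for min-cost network flow: convergence and correctness. *Operations Research*, 60, 2012.

J. K. Johnson, D. Bickson, and D. Dolev. Fixing convergence of Gaussian belief propagation. *IEEE International Symposium on Information Theory*, 2009.

D. M. Malioutov, J. K. Johnson, and A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2006.

C. C. Moallemi and B. Van Roy. Convergence of min-sum message-passing for convex optimization. *IEEE Transactions on Information Theory*, 56, 2010.

A. Montanari, B. Prabhakar, and D. Tse. Belief propagation based multi-user detection. *Allerton Conference*, 2005.

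S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar. On the convergence of approximate message passing with arbitrary matrices. *IEEE Transactions on Information Theory*, 65, 2019.

P. Rebeschini and S. Tatikonda. A new approach to Laplacian solvers and flow problems. *Journal of Machine Learning Research*, 20, 2019.

N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *Journal of Machine Learning Research*, 14, 2013.

Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *Advances in Neural Information Processing Systems*, 2009.

Y. Weiss and W. T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Computation*, 13, 2001.
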